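\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Sf}{\mathbb{S}^{2}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\detp}{{\det}^{+}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A barrier proof of convergence on the sphere]{A barrier proof of convergence for optimal transport on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hamfeldt and Turnquist gave a convergence theorem for monotone, gradient-constrained discretizations of optimal transport on the sphere, assuming that an auxiliary equation has a unique viscosity solution. We give a direct proof by the discrete maximum principle. A barrier forces the error to come close to its maximum in every small ball, and the gradient constraint then makes the error nearly constant. Neither the uniqueness assumption nor the angle condition on the mesh is needed. The smooth case of the theorem is recovered in full. The non-smooth case is false as stated, because an $L^p$ density can be altered at the grid points. We prove it when the source density agrees almost everywhere with its lower semicontinuous envelope.
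\end{abstract}

\maketitle

Let $f_1$ and $f_2$ be densities of equal mass on the unit sphere $\Sf$. The optimal transport problem asks for a map $T$ that carries $f_1$ to $f_2$ and minimizes
\[ \int_{\Sf} c(x,T(x))f_1(x)\,dx. \]
With $d$ the geodesic distance, the two costs studied here are
\[ c(x,y)=\tfrac12 d(x,y)^2 \qquad\text{and}\qquad c(x,y)=-\log\norm{x-y}. \]
The first is used to adapt meshes~\cite{Weller} and the second to design reflectors~\cite{Wang}. In both cases $T$ is determined by a potential $u$, which solves an equation of Monge--Amp\`ere type.

Hamfeldt and Turnquist~\cite{HT} approximate $u$ by an arbitrary consistent monotone scheme, to which they add a gradient constraint and a small zeroth-order term. Their main result, stated as Theorem~36 for smooth data and Theorem~37 for non-smooth data, is uniform convergence. The proof adapts the method of Barles and Souganidis~\cite{BS}. It relates the equation to a modified one, bounds the discrete solutions, proves Lipschitz estimates for their interpolants, and shows that subsequential limits are viscosity solutions of the modified equation. Uniqueness for that equation is a hypothesis. The method in~\cite{HT2} relies on this theorem, and the recent framework~\cite{Turnquist} for unbounded domains also proceeds by compactness and assumed uniqueness.

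In this article we compare the discrete solution $v^h$ with $u$ directly. Given a small ball $B$, we perturb $u$ to a function $\phi$ that is a strict supersolution outside $B$. By monotonicity, $v^h-\phi$ can only attain its maximum in $B$. Since $B$ is arbitrary and $v^h$ is Lipschitz on the grid, $v^h-u$ is nearly constant. The proof uses no modified equation, no viscosity solutions, no upper bound on $v^h$, and no gradient estimate for the interpolant. For smooth positive data it consists of Lemma~\ref{lem:hopf}, Lemma~\ref{lem:stability}, and the proof of Theorem~\ref{thm:main}. For other data only the construction of $\phi$ changes.

We obtain \cite[Theorem~36]{HT} with fewer hypotheses. We obtain \cite[Theorem~37]{HT} with the same hypotheses removed and one added: $f_1$ must agree almost everywhere with its lower semicontinuous envelope. This allows $f_1$ to jump, vanish, or be unbounded. The added condition cannot simply be dropped, as a counterexample in Appendix~\ref{app:data} shows.

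Several ideas come from earlier work. The use of the gradient constraint to obtain a Lipschitz bound is from~\cite{HT}. That a one-sided inequality suffices in optimal transport was exploited in Euclidean space in~\cite{BD,Hamfeldt,LR}, and \cite{Hamfeldt} approximates semicontinuous densities from one side as we do; see also~\cite{BM}. The closest precedent for our barriers is~\cite{HT3}, which treats linear equations on closed manifolds by pinning the scheme on a small cap and placing a compensating source there. Our exponential barrier is the one in Hopf's strong maximum principle~\cite[Section~3.2]{GT}, and testing a monotone scheme at an extremum is standard~\cite{BS,Oberman}.

\section{Background}

\subsection{Optimal transport on the sphere}
Throughout, $c$ is either cost. The densities are real-valued integrable functions, defined at every point, with
\[ f_1\ge0,\qquad f_2\ge m>0,\qquad \int f_1=\int f_2 . \]
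Derivatives are covariant, $\langle w\rangle$ is the mean of $w$, and $w_*$, $w^*$ are its lower and upper semicontinuous envelopes.

The function $c(x,\cdot)$ is singular at one point $\hat x$, which is $-x$ for the geodesic cost and $x$ for the logarithmic cost. The map $y\mapsto p=-\nabla_xc(x,y)$ is a diffeomorphism from $\Sf\setminus\{\hat x\}$ onto the disc $\norm p<\pi$ in the first case, and onto the whole tangent plane in the second. Let $P$ be the open set of these pairs $(x,p)$ and let $y=T(x,p)$ be the inverse map. On $P$ we have the smooth functions
\[ A(x,p)=D^2_{xx}c(x,T(x,p)),\qquad J(x,p)=\abs{\det D^2_{xy}c(x,T(x,p))}>0. \]
For the geodesic cost, $A$ has the eigenvalue $1$ along $p$ and the eigenvalue $\norm p\cot\norm p$ orthogonally to $p$. For the logarithmic cost,
\begin{equation}\label{eq:Alog}
A(x,p)=\bigl(\tfrac14-\norm p^2\bigr)I+2\,p\otimes p.
\end{equation}
Both formulas follow from the chain rule and $D_x^2(x\cdot y)=-(x\cdot y)I$.

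Call $\phi\in C^2(\Sf)$ \emph{admissible} if $(x,\nabla\phi(x))\in P$ for all $x$, and then write
\[ T_\phi(x)=T(x,\nabla\phi(x)),\qquad M[\phi]=D^2\phi+A(x,\nabla\phi). \]
As in~\cite{HT}, let $\detp$ be an elliptic extension of the determinant. Thus $\detp$ is non-decreasing on symmetric matrices, equals $\det$ on positive semidefinite matrices, and is negative on all others. The operator to be discretized, called $F^+$ in~\cite{HT}, is
\begin{equation}\label{eq:F}
F(x,p,X)=-\detp\bigl(X+A(x,p)\bigr)+\frac{J(x,p)f_1(x)}{f_2(T(x,p))}.
\end{equation}
We abbreviate $F(x,\nabla\phi,D^2\phi)$ to $F[\phi]$, and likewise for $F_*$.

\subsection{Regularity}
Let $w^c(y)=\sup_x\{-c(x,y)-w(x)\}$. We quote two facts about the continuous problem, on which~\cite{HT} also relies.

\begin{theorem}[Existence and regularity]\label{thm:OT}
Let $g=(g_1,g_2)$ be integrable densities of equal mass with $\inf g_2>0$.
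\begin{enumerate}
\item[(a)] The functional $I_g(w)=\int wg_1+\int w^cg_2$ on $C(\Sf)$ has exactly one minimizer $\psi$ with $\psi^{cc}=\psi$ and $\langle\psi\rangle=0$, called the potential of $g$. It is Lipschitz, and $T_\psi$ is the optimal map.
\item[(b)] If $g_1,g_2$ are positive and $C^{1,1}$ (respectively $C^\infty$), then $\psi$ is $C^3$ (respectively $C^\infty$) and admissible, $M[\psi]>0$, and at every point
\[ \det M[\psi]=\frac{J(x,\nabla\psi)\,g_1}{g_2(T_\psi)},\qquad \psi(x)+\psi^c(T_\psi(x))=-c(x,T_\psi(x)). \]
\end{enumerate}
\end{theorem}

Part (a) is the duality theory of~\cite{McCann,GO}. The potential is unique even if $g_1$ vanishes, since $g_2>0$ and the reverse optimal map determines $\nabla\psi^c$ almost everywhere. Part (b) is due to Loeper~\cite[Theorem~2.4, Section~2.2, and Proposition~5.2]{Loeper}.

From now on $u$ is the potential of $f=(f_1,f_2)$.

\begin{hypothesis}[Smooth data]\label{hyp:smooth}
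The densities are $C^{1,1}$, and $u$ is a classical solution of $F[u]=0$.
\end{hypothesis}

The second clause follows from Theorem~\ref{thm:OT} when $f_1>0$. In all cases it is part of the setting of \cite[Theorem~36]{HT}, which asserts convergence to the smooth solution.

\begin{hypothesis}[Non-smooth data]\label{hyp:nonsmooth}
The density $f_2$ is bounded, and $f_1=(f_1)_*$ and $f_2=(f_2)^*$ almost everywhere.
\end{hypothesis}

This holds if $f_2$ is bounded and both densities are continuous almost everywhere, and in particular under Hypothesis~\ref{hyp:smooth}. In the setting of~\cite{HT} only the condition on $f_1$ is a restriction, because the assumptions made there on the scheme then force $f_2$ to be continuous (Lemma~\ref{lem:f2}).

\section{Barriers on the Sphere}

\begin{definition}[Barriers]
We say that $u$ \emph{has barriers} if for every open ball $B\subset\Sf$ and every $\epsilon>0$ there is an admissible $\phi$ such that
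\[ \norm{\phi-u}_\infty\le\epsilon\qquad\text{and}\qquad F_*[\phi]>0\quad\text{on }\Sf\setminus B. \]
\end{definition}

\subsection{Smooth case}

\begin{lemma}[Barriers for smooth positive data]\label{lem:hopf}
If Hypothesis~\ref{hyp:smooth} holds and $f_1>0$, then $u$ has barriers.
\end{lemma}

\begin{proof}
Since $M[u]>0$, the function $F$ is $C^1$, and so equals $F_*$, near the compact set of points $(x,\nabla u,D^2u)$. Thus for smooth $w$, uniformly as $t\to0$,
\begin{equation}\label{eq:linear}
F[u-tw]=tLw+o(t),\qquad Lw=\tr(QD^2w)+\xi\cdot\nabla w,
\end{equation}
where $Q>0$ is the cofactor matrix of $M[u]$ and $\xi$ is a continuous vector field. Let $x_0$ be the center of $B$, and take $w=e^{k\sigma}$ with $\sigma(x)=x\cdot x_0$. Then
\[ Lw=kw\,\bigl(k\,Q\nabla\sigma\cdot\nabla\sigma+L\sigma\bigr). \]
The only critical point of $\sigma$ outside $B$ is $-x_0$, and there $L\sigma=\tr Q>0$. Hence $\nabla\sigma\ne0$ on the compact set $\{L\sigma\le0\}\setminus B$. For large $k$ we therefore have $Lw>0$ on all of $\Sf\setminus B$. Take $\phi=u-tw$ with $t>0$ small.
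\end{proof}

\subsection{Non-smooth case}
When the equation cannot be linearized, we perturb the data instead, moving a little source mass into $B$. We first record the stability of potentials. The argument that keeps the maps away from the singularity of the cost follows~\cite{DL,Loeper}.

\begin{lemma}[Nearby smooth problems]\label{lem:nearby}
For each $\epsilon>0$ there is a compact set $K\subset P$ with the following property. If $g_1,g_2$ are smooth positive densities of equal mass, sufficiently close to $f_1,f_2$ in $L^1$, then their potential satisfies $\norm{\psi-u}_\infty\le\epsilon$ and $(x,\nabla\psi(x))\in K$ for all $x$.
\end{lemma}

\begin{proof}
Let $g^n\to f$ in $L^1$ be a sequence of such pairs, with potentials $\psi_n$ and maps $T_n$. It suffices to show that the graphs of the $T_n$ accumulate at no pair $(x,\hat x)$, and that $\psi_n\to u$ uniformly.

Suppose that $x_n\to x$ and $y_n=T_n(x_n)\to\hat x$ along a subsequence. Choose $\rho>0$ with $\int_{B(x,\rho)}f_1+\int_{B(\hat x,\rho)}f_2<\int f_1$. The same inequality holds for $g^n$ when $n$ is large, so some $x_n'\notin B(x,\rho)$ has $y_n'=T_n(x_n')\notin B(\hat x,\rho)$. Since $\psi_n(x)+\psi_n^c(y)\ge-c(x,y)$, with equality on the graph of $T_n$,
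\[ c(x_n,y_n)+c(x_n',y_n')\le c(x_n,y_n')+c(x_n',y_n). \]
For the logarithmic cost, the left side tends to infinity and the right side is bounded. For the geodesic cost, pass to limits $\alpha\ge\rho$ of $d(x,x_n')$ and $\beta\le\pi-\rho$ of $d(x,y_n')$. We get $\pi^2+(\alpha-\beta)^2\le\beta^2+(\pi-\alpha)^2$, that is, $\alpha(\pi-\beta)\le0$. Both cases are contradictory.

The $\psi_n$ are therefore uniformly Lipschitz with mean zero, hence precompact in $C(\Sf)$. Let $\psi$ be a limit point. The $c$-transform does not increase uniform distances, so $\psi^{cc}=\psi$, and $I_{g^n}(\psi_n)\le I_{g^n}(u)$ gives $I_f(\psi)\le I_f(u)$. Hence $\psi=u$.
\end{proof}

\begin{lemma}[Barriers for non-smooth data]\label{lem:rough}
Under Hypothesis~\ref{hyp:nonsmooth}, $u$ has barriers of class $C^\infty$.
\end{lemma}

\begin{proof}
Fix $B$ and $\epsilon\le1$, and let $\kappa>0$ be small. Monotone approximation of $(f_1)_*$ and $(f_2)^*$ gives smooth functions $a,b$ with
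\[ 0\le a\le f_1,\qquad b\ge f_2,\qquad \int(b-a)<\kappa. \]
For $0<\eta\le\kappa m$, set
\[ g_1=a+\eta+\zeta,\qquad g_2=(1+\kappa)b, \]
where $\zeta\ge0$ is smooth, supported in $B$, and makes the masses equal. Then $\norm{g_i-f_i}_{L^1}=O(\kappa)$ uniformly in $\eta$. Fix $\kappa$ so small that Lemma~\ref{lem:nearby} applies to the potential $\psi$ of $g$ for every such $\eta$. With $p=\nabla\psi$ and $W=J/(b\circ T)$, we have
\begin{equation}\label{eq:psi}
(1+\kappa)\det M[\psi]=(a+\eta)W(x,p)\quad\text{outside }B.
\end{equation}
If $a>0$ everywhere, then $\psi$ is already a barrier once $\eta<\kappa\min a$. To allow $a$ to vanish, put
\[ s=\delta e^{-2\psi},\qquad \phi=\psi-s/2,\qquad q=\nabla\phi=(1+s)p. \]
Since $\abs\psi\le\norm u_\infty+1$, the ratio $s/\delta$ lies between positive constants independent of $\eta$. By compactness of $K$, we can fix $\delta>0$, independently of $\eta$, so that $s\le\epsilon$, the pairs $(x,q)$ lie in a fixed compact subset of $P$, and
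\begin{equation}\label{eq:W}
(1+s)^2W(x,p)\le(1+\kappa)W(x,q).
\end{equation}
Then choose $\eta$ so small that $\eta W(x,q)<s^2/16$ everywhere.

We claim that
\begin{equation}\label{eq:gain}
(1+s)M[\psi]-M[\phi]=(1+s)A(x,p)-A(x,q)+2s\,p\otimes p\ \ge\ \tfrac s4I.
\end{equation}
The identity follows from $D^2\phi=(1+s)D^2\psi-2s\,p\otimes p$. For the geodesic cost, $(1+s)A(x,p)-A(x,q)\ge sI$, because $t\cot t$ is concave on $[0,\pi)$ and equals $1$ at $0$. For the logarithmic cost, \eqref{eq:Alog} turns the middle expression into $\frac s4I+s(1+s)\norm p^2I-2s^2p\otimes p$, which is at least $\frac s4I$ as $s\le1$.

At a point outside $B$ where $M[\phi]\ge0$, \eqref{eq:psi}--\eqref{eq:gain} give
\[ \det M[\phi]\le(1+s)^2\det M[\psi]-\frac{s^2}{16}\le(a+\eta)W(x,q)-\frac{s^2}{16}<aW(x,q). \]
Now $aW$ is a continuous non-negative minorant of the last term of~\eqref{eq:F}, and $\detp$ is non-decreasing. Hence
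\[ F_*[\phi]\ge aW(x,q)-\detp(M[\phi]+tI)\quad\text{for every }t>0. \]
At each point outside $B$, the right side is positive for small $t$. This follows from the preceding estimate if $M[\phi]\ge0$, and from the sign of $\detp$ otherwise. Finally $\norm{\phi-u}_\infty\le2\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\section{Convergence Framework}

\subsection{Discrete formulation}
Let $\G^h\subset\Sf$ be a finite set that comes within distance $h$ of every point. Let $r=r(h)$ and $\tau=\tau(h)$ be positive, with $r$, $h/r$, and $\tau$ tending to zero as $h\to0$. Let $R$ be at least the Lipschitz constant of $u$, as it is in~\cite{HT}. Given a scheme $F^h[v](x)=F^h(x,v(x)-v(\cdot))$ acting on grid functions, set
\[ E^h[v](x)=\max_{\substack{y\in\G^h\\ 0<d(x,y)<r}}\frac{v(x)-v(y)}{d(x,y)},\qquad G^h[v]=\max\{F^h[v],\,E^h[v]-R\}. \]
In~\cite{HT}, $E^h$ is written in normal coordinates at $x$, which preserve $d(x,y)$. The method is
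\begin{equation}\label{eq:scheme}
G^h[v^h]+\tau v^h=0\quad\text{on }\G^h,\qquad u^h=v^h-A^h(v^h),
\end{equation}
where $A^h$ is a discrete average. One extends $u^h$ to $\Sf$ by linear interpolation on a triangulation of $\G^h$, followed by radial projection. We assume that the largest diameter of a triangle tends to zero, and make no assumption on angles.

\begin{hypothesis}[Conditions on the discretization]\label{hyp:scheme}
\leavevmode
\begin{enumerate}
\item[(a)] $F^h$ is non-decreasing in the differences $v(x)-v(\cdot)$.
\item[(b)] If $\phi$ is admissible and $\G^h\ni x_h\to x$ along a sequence $h\to0$, then $\liminf F^h[\phi](x_h)\ge F_*[\phi](x)$.
\item[(c)] $\limsup_{h\to0}\max_{\G^h}F^h[u]\le0$.
\item[(d)] $A^h$ is linear, reproduces constants, and satisfies $A^h(w)-\langle w\rangle\to0$ uniformly over $1$-Lipschitz functions $w$.
\end{enumerate}
\end{hypothesis}

All four conditions hold in~\cite{HT}. Condition (a) is monotonicity and (b) is half of consistency. In the smooth case (c) holds because $F[u]=0$ and the truncation error tends to zero. In the non-smooth case it holds because the scheme is assumed to underestimate, which gives $F^h[u]\le0$. Condition (d) is consistency of the average, in the sense used in \cite[Lemma~34]{HT}.

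Monotonicity is used only through the following immediate consequence:
\begin{equation}\label{eq:touch}
\text{if $v-w$ is maximal over $\G^h$ at $x$, then } F^h[v](x)\ge F^h[w](x).
\end{equation}
The same holds for $E^h$ and $G^h$. In particular \eqref{eq:scheme} has at most one solution. It has one whenever $F^h$ is continuous in the grid values. Indeed, if $\abs v\le N$ with $N>\max\abs{G^h[0]}/\tau$, then $G^h[v]+\tau v$ is positive where $v=N$ and negative where $v=-N$, so the Poincar\'e--Miranda theorem gives a zero.

\subsection{Stability}

\begin{lemma}[One-sided stability]\label{lem:stability}
Under Hypothesis~\ref{hyp:scheme}, $F^h[v^h]\le o(1)$ uniformly on $\G^h$. Moreover, for small $h$,
\[ \abs{v^h(x)-v^h(y)}\le3(R+1)\,d(x,y)\qquad\text{for all }x,y\in\G^h. \]
\end{lemma}

\begin{proof}
Let $z$ maximize $u-v^h$ over $\G^h$. By \eqref{eq:touch}, condition (c), and $E^h[u]\le R$,
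\[ -\tau v^h(z)=G^h[v^h](z)\le G^h[u](z)\le o(1). \]
Since $v^h\ge v^h(z)-\osc u$, we get $G^h[v^h]=-\tau v^h\le o(1)$ on the whole grid. This proves the first claim. It also gives $E^h[v^h]\le R+1$ for small $h$, which is the Lipschitz bound with constant $R+1$ when $d(x,y)<r$.

If $d(x,y)\ge r$, cut a shortest arc from $x$ to $y$ into $N=\lceil 2d(x,y)/r\rceil$ equal pieces and move each division point to a nearest node. Consecutive nodes are at distance at most $r/2+2h<r$. Hence $\abs{v^h(x)-v^h(y)}\le N(R+1)r\le3(R+1)d(x,y)$.
\end{proof}

\subsection{Convergence Theorem}

\begin{theorem}[Convergence]\label{thm:main}
For either cost, let the data satisfy Hypothesis~\ref{hyp:smooth} or Hypothesis~\ref{hyp:nonsmooth}, and let the discretization satisfy Hypothesis~\ref{hyp:scheme}. Then $u^h\to u$ uniformly on $\Sf$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hopf} or Lemma~\ref{lem:rough}, $u$ has barriers. By Lemma~\ref{lem:stability}, the error $e^h=v^h-u$ is $\Lambda$-Lipschitz on $\G^h$ for small $h$, with $\Lambda=4R+3$.

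Cover $\Sf$ by finitely many open balls of radius $\epsilon$. Let $B$ be one of them, let $\phi$ be a barrier for $B$ and $\epsilon$, and let $x_h$ maximize $v^h-\phi$ over $\G^h$. By \eqref{eq:touch} and Lemma~\ref{lem:stability},
\[ F^h[\phi](x_h)\le F^h[v^h](x_h)\le o(1). \]
By (b), every limit point $x$ of the $x_h$ has $F_*[\phi](x)\le0$, and so lies in $B$. Thus $x_h\in B$ for small $h$, and then
\[ \max_{\G^h}e^h\le e^h(x_h)+2\epsilon\le e^h(z)+2(\Lambda+1)\epsilon\qquad\text{for all }z\in\G^h\cap B. \]
The finitely many balls cover the grid and $\epsilon$ is arbitrary, so $\osc e^h\to0$.

It remains to fix the constant and leave the grid. Extend $e^h$ to a $\Lambda$-Lipschitz function on $\Sf$ with the same maximum and minimum. By (d) and $\langle u\rangle=0$,
\[ u^h-u=e^h-A^h(e^h)-A^h(u)=e^h-\langle e^h\rangle+o(1)\to0 \]
uniformly on $\G^h$. At any other point $x$, the value $u^h(x)$ is a convex combination of the values at the vertices of a triangle $t$. These vertices lie within Euclidean distance $2\diam t$ of $x$. Uniform continuity of $u$ completes the proof.
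\end{proof}

\begin{remark}[Identification with the viscosity solution]
The limit in~\cite{HT} is the mean-zero viscosity solution of
\begin{equation}\label{eq:modified}
\max\{F[U],\ \norm{\nabla U}-R\}=0,
\end{equation}
assumed there to be unique. It is our $u$. Indeed, if $U$ is any continuous viscosity subsolution and $\phi$ is a barrier from Lemma~\ref{lem:rough}, then $U-\phi$ attains its maximum in $B$. Hence $\max(U-u)\le\sup_B(U-u)+2\epsilon$ for all $B$ and $\epsilon$, and $U-u$ is constant.
\end{remark}

\section{Conclusion}
Convergence of the Hamfeldt--Turnquist method rests on two facts. The discrete solutions are uniformly Lipschitz approximate subsolutions, and the potential can be perturbed to a strict supersolution outside any ball. One application of the discrete maximum principle then shows that the error is asymptotically constant. The argument treats both costs alike, and it allows any positive $\tau(h)\to0$, whether or not it matches the truncation error.

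\appendix
\section{The conditions on non-smooth data}\label{app:data}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It compares Hypothesis~\ref{hyp:nonsmooth} with \cite[Theorem~37]{HT}, where the cost is the geodesic one and the only regularity asked of the data is $f_1\in L^p$.

The proof of that theorem bounds $v^h$ from above by treating constants as supersolutions of~\eqref{eq:modified}; see \cite[Lemma~28]{HT}. On a constant, however, the operator equals $f_1/f_2-1$, which is negative somewhere unless $f_1=f_2$ almost everywhere. The statement itself fails for the following data.

\begin{example}[Failure for general $L^p$ densities]
Fix a sequence of grids as in~\cite{HT}, with countable union $D$, and take $\detp$ continuous. Let $g>1/2$ be smooth and non-constant with mean $1$. Set
\[ f_2=1,\qquad f_1=\tfrac12\ \text{ on }D,\qquad f_1=g\ \text{ off }D. \]
Then $u$ is the potential of $(g,1)$, which is smooth and non-constant. Let $F_{1/2}$ and $F_g$ denote \eqref{eq:F} with $f_1$ replaced by $1/2$ and by $g$. Since $D$ and its complement are dense, $F_*=F_{1/2}$ and $F^*=F_g$.

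The uniqueness hypothesis of~\cite{HT} holds. First, $u$ is a viscosity solution of \eqref{eq:modified}, because $F_{1/2}[u]<0=F_g[u]$ and $\norm{\nabla u}<\pi<R$. Now let $U$ be a continuous supersolution of \eqref{eq:modified} or of $F=0$. Given a ball $B$, take $w$ from the proof of Lemma~\ref{lem:hopf} for $F_g$. By~\eqref{eq:linear}, for small $t>0$ the function $\phi=u+tw$ has $F_g[\phi]<0$ and $\norm{\nabla\phi}<R$ outside $B$. So $U-\phi$ attains its minimum in $B$. Letting $t\to0$ and shrinking $B$ to an arbitrary point shows that $U-u$ is constant.

Let $F^h$ be any monotone scheme consistent with $F_{1/2}$, with truncation error $\tau\to0$. This is what results from these data when $f_1$ is sampled at the nodes, as in \cite[(51)]{HT2}. After adding a function of $x$ of size $O(\tau)$, we may assume $F^h[0]=F_{1/2}[0]=-1/2$. The scheme is consistent with $F$, with the same truncation error, because $F=F_{1/2}$ at every node. It underestimates for small $h$, because $F^h[u]=J\,(1/2-g)+o(1)<0$. Yet the solution of~\eqref{eq:scheme} is the constant $v^h=1/(2\tau)$. Thus $u^h=0$, which does not converge to $u$.
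\end{example}

The conditions on $f_2$, in contrast, lose nothing. The schemes of~\cite{HT} use only nodes within distance $r(h)$, and their truncation error \cite[Definition~7]{HT} tends to zero. Also, if $f_1=(f_1)_*$ almost everywhere, then $f_1$ has a positive lower bound on some ball. The next lemma therefore applies.

\begin{lemma}[Continuity of the target density]\label{lem:f2}
Let $c$ be the geodesic cost and let $f_1$ have a positive lower bound on some ball. Suppose that $F^h[v](x)$ depends only on the values of $v$ within distance $r(h)$ of $x$, and that $\max_{\G^h}\abs{F^h[\phi]-F[\phi]}\to0$ for every smooth admissible $\phi$. Then $f_2$ is continuous.
\end{lemma}

\begin{proof}
Let $y_k\to y$. Choose a ball $O$ with $\inf_Of_1>0$ and $-y\notin\overline O$. Flattening $-c(\cdot,y)$ near $-y$ gives a smooth admissible $\phi$ equal to $-c(\cdot,y)$ on $O$. Choose disjoint balls $B_n\subset O$, a sequence $h_n\to0$, and nodes $x_n\in\G^{h_n}$ whose stencils lie in $B_n$. Let $\chi_n\in C_c^\infty(B_n)$ equal $1$ near $x_n$ and vanish at the other nodes of $\G^{h_n}$.

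The functions $\ell_k=c(\cdot,y)-c(\cdot,y_k)$ tend to zero in $C^\infty(\overline O)$. So if $k_n$ grows fast enough, then
\[ \tilde\phi=\phi+\sum_n\chi_n\,\bigl(\ell_{k_n}-\ell_{k_n}(x_n)\bigr) \]
is smooth and admissible. It agrees with $\phi$ on the stencil of $x_n$, so $F[\tilde\phi](x_n)-F[\phi](x_n)\to0$. At $x_n$ we have $M[\phi]=M[\tilde\phi]=0$, $T_\phi=y$, and $T_{\tilde\phi}=y_{k_n}$. The two values of $J$ are bounded away from zero and their ratio tends to $1$. Hence $f_2(y_{k_n})\to f_2(y)$. Every sequence tending to $y$ has such a subsequence, so $f_2$ is continuous at $y$.
\end{proof}

\end{document}
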